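# MINIMUM BOTTLENECK WIDTH FOR APPROXIMATION IN $W^{1,p}$ SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Work on minimum width asks how small the widest layer of a universal network can be. We ask how small the narrowest layer, the *bottleneck*, can be when derivatives enter the loss and the other layers are unrestricted. For maps from $[0,1]^n$ to $\mathbb R^m$, one neuron suffices in $L^p$, while $L^\infty$ requires $\min\{n,m\}$. We find the Sobolev threshold for all $n,m$ and all $1\le p<\infty$, for ReLU, leaky-ReLU, and every non-polynomial $C^1$ activation. Let $b(p)$ equal $3$ for $p<2$, $4$ for $p=2$, and $2\lceil p\rceil-1$ for $p>2$. Each of the following holds for a bottleneck of $d$ neurons if and only if $d\ge\min\{n,m,b(p)\}$. First, the $W^{1,p}$ limits of the networks are exactly the maps with Jacobian rank at most $d$. Second, every $W^{1,p}$ map is an $L^p$ limit of networks with bounded $W^{1,p}$ norms. Thus four neurons suffice for $p=2$ in every dimension, and three do not when $n,m\ge4$. For $d\ge4$ and a bounded input density, we also place the optimal quadratic Sobolev loss between the values of two explicit convex problems. Finally, for $4\le d<n$, the least Dirichlet energy at which autoencoders reconstruct the $n$-cube with vanishing $L^2$ error is exactly $n(n-1)/(d-1)$.

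## 1 INTRODUCTION

Many training losses involve the derivative of a network with respect to its input. Sobolev training fits this derivative to data (Czarnecki et al., 2017), and regularized autoencoders penalize the derivative of the reconstruction (Alain & Bengio, 2014). Wide networks approximate values and derivatives together (Pinkus, 1999). It is much less clear what narrow layers can do.

The *minimum width* problem bounds every layer. For $n$ inputs and $m$ outputs, its answer in $L^p$ is $\max\{n,m,2\}$ for many activations (Cai, 2023; Kim et al., 2024). Hwang (2025) related the $W^{1,\infty}$ problem to projections of embeddings. Our starting point is the work of Anonymous (2026) on finite $p$ and leaky-ReLU-like activations. It determines the width when $n\ge2$, $m>3n/2$ and $p\le m-n$, and for every $p$ when $m=2n-1$ and $n\ge3$. Its central observation is that $p$ decides which double points, meaning distinct inputs with the same image, can be repaired at a vanishing Sobolev cost.

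Double points are most severe in the *narrowest* layer, which is also the layer whose size an encoder–decoder architecture deliberately limits. Here the choice of norm matters greatly. The $L^p$ construction of Park et al. (2021) passes all information through one scalar. Uniform approximation needs $\min\{n,m\}$ scalars, by the Borsuk–Ulam argument of DeVore et al. (1989). Kvalheim & Sontag (2024) show that a latent space of the dimension of the data manifold gives uniform accuracy outside a small set. These results do not control derivatives across the exceptional set.

Two questions arise. A bottleneck of $d$ neurons forces Jacobian rank at most $d$. *Is this the only obstruction to approximation in $W^{1,p}$?* For exact representation it is not: Jacot (2023) gives a map of Jacobian rank one that does not factor through $\mathbb R$. For targets of higher rank, derivatives cannot converge, but they might stay bounded, which is what a Jacobian penalty asks for. *How many neurons does that require?* We show that one threshold answers both questions.

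**Table 1:** Minimum bottleneck width for approximating all targets from $[0,1]^n$ to $\mathbb R^m$, with $1\le p<\infty$.

| Mode of approximation | Reference | Range | Min. bottleneck |
|---|---|---|---|
| $L^p$ | scalar coding (Park et al., 2021) | all $p$ | $1$ |
| $L^\infty$ | Borsuk–Ulam theorem | | $\min\{n,m\}$ |
| $W^{1,p}$ | Jacobian rank | all $p$ | $\min\{n,m\}$ |
| $L^p$, bounded in $W^{1,p}$ | **Theorem 3.1** | $p<2$ | $\min\{n,m,3\}$ |
| | | $p=2$ | $\min\{n,m,4\}$ |
| | | $p>2$ | $\min\{n,m,2\lceil p\rceil-1\}$ |
| $W^{\gamma,p}$, $0<\gamma<1$ | **Corollary 3.4** | $\gamma p>1$, $\gamma p\ne2$ | $\min\{n,m,2\lceil\gamma p\rceil-1\}$ |

### 1.1 Summary of results

We consider networks with a hidden layer of at most $d$ neurons and no other size restriction. The activations are those listed in the abstract. Put

$$b(p):=\begin{cases}3&\text{if }1\le p<2,\\4&\text{if }p=2,\\2\lceil p\rceil-1&\text{if }2<p<\infty.\end{cases}$$

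**Theorem 3.1** (Informal). The condition $d\ge\min\{n,m,b(p)\}$ is necessary and sufficient for Jacobian rank to be the only obstruction to $W^{1,p}$ approximation. It is also necessary and sufficient for approximating every $W^{1,p}$ map in $L^p$ with bounded $W^{1,p}$ norms.

This covers every dimension and every finite exponent, including the critical integers. It also gives the exact minimum bottleneck of each individual target whose Jacobian rank is at least $b(p)$. When the bottleneck is below the rank, we can estimate the loss that remains.

**Theorem 3.2** (Informal). For $d\ge4$ and a bounded input density, the optimal quadratic Sobolev loss lies between the values of two convex problems. They replace the quadratic term $|Du|^2$ by the squared spectral support norms of orders $d$ and $d-1$.

**Theorem 3.3** (Informal). Autoencoders with $d<n$ latent coordinates can reconstruct the $n$-cube with vanishing $L^2$ error and bounded Dirichlet energy exactly when $d\ge4$. The least such energy is $n(n-1)/(d-1)$.

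Several tools come from earlier work. Radial projection onto a skeleton is due to Federer & Fleming (1960) and is standard for Sobolev maps into manifolds (Bethuel, 1991). Thresholds at half the dimension occur for Sobolev homeomorphisms (Hencl & Malý, 2010; Campbell et al., 2018). We follow Anonymous (2026) in treating isolated double points with logarithmic cutoffs. Staircase laminates are known to produce Sobolev maps of low rank (Faraco et al., 2018), although they give no factorization through $\mathbb R^d$. We add the factorization, a method for gluing along double curves, the obstruction at $p=2$, and a connection between laminates and priority sampling (Duffield et al., 2007).

## 2 PROBLEM SETUP

### 2.1 Notation

Let $I=[0,1]^n$ and $1\le p<\infty$. We write $|\cdot|$ for Euclidean and Frobenius norms and abbreviate $W^{1,p}(I;\mathbb R^m)$ to $W^{1,p}$. The singular values of a matrix are $s_1(A)\ge s_2(A)\ge\cdots$, continued by zeros. The set of $m\times n$ matrices of rank at most $d$ is $\mathcal R_d$. The *Jacobian rank* of $f$ is the essential supremum of $\operatorname{rank}Df$.

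### 2.2 Networks and bottleneck width

Fix an activation $\sigma$ that is ReLU, leaky-ReLU with slope in $(0,1)$, or a non-polynomial $C^1$ function. The last class includes tanh, GELU, SiLU and sine. A network alternates affine maps with coordinatewise applications of $\sigma$. For $d\ge1$, let $\mathcal B_d$ be the set of networks $I\to\mathbb R^m$ in which some hidden layer has at most $d$ neurons. There are no skip connections.

### 2.3 Reduction to a geometric problem

Define the class of factorized maps

$$\mathcal F_d:=\{\varphi\circ e:\ e:I\to\mathbb R^d\text{ and }\varphi:\mathbb R^d\to\mathbb R^m\text{ are Lipschitz}\}.$$

We call $e$ the encoder and $\varphi$ the decoder. Let $\mathcal F_d^\infty$ be the subclass in which both are smooth.

**Proposition 2.1.** *The classes $\mathcal B_d$, $\mathcal F_d$ and $\mathcal F_d^\infty$ have the same closure in $W^{1,p}$. Every map in this closure has Jacobian rank at most $d$.*

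The proof is in Appendix A.1.

## 3 MAIN RESULTS

### 3.1 The threshold for all dimensions and exponents

**Theorem 3.1.** *Let $n,m,d\ge1$ and $1\le p<\infty$. The following are equivalent.*

1. *$d\ge\min\{n,m,b(p)\}$.*
2. *The closure of $\mathcal B_d$ in $W^{1,p}$ is $\{f\in W^{1,p}:\operatorname{rank}Df\le d\text{ a.e.}\}$.*
3. *Every $f\in W^{1,p}$ is the $L^p$ limit of a sequence in $\mathcal B_d$ that is bounded in $W^{1,p}$.*

*When they hold, every $f\in W^{1,p}$ and $\theta\in\{1/3,1/4,\dots\}$ satisfy*

$$\inf_{g\in\mathcal B_d}\|g-f\|_{W^{1,p}}^p\le C(n,p)\int_I\Big(\theta|Df|^p+\theta^{1-p}\operatorname{dist}(Df,\mathcal R_d)^p\Big)dx.\tag{3.1}$$

Appendix A proves sufficiency and Appendix B proves necessity. We note three consequences.

- A target of Jacobian rank $r\ge1$ has minimum bottleneck between $r$ and $\max\{r,b(p)\}$. For $p=2$ and $r\ge4$, it is exactly $r$, whatever the topology of the image.
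- By (3.1), targets whose derivative is close to $\mathcal R_d$ are close to networks. The relevant singular directions may vary freely with $x$.
- For $d\ge b(p)$, smooth maps of rank at most $d$ are $W^{1,p}$-dense among Sobolev maps of rank at most $d$. Rank-preserving smoothing can fail in the uniform norm (Goldstein & Hajłasz, 2018).

### 3.2 The optimal loss for $p=2$

Fix $\lambda\ge0$, a bounded measurable density $\mu\ge0$, a target $f\in L^2(I;\mathbb R^m)$, and a field $G\in L^2(I;\mathbb R^{m\times n})$. Consider

$$\mathcal L(g):=\int_I\big(\lambda|g-f|^2+|Dg-G|^2\big)\mu\,dx.$$

The choice $G=Df$ is Sobolev training, and $G=0$ is regression with a Jacobian penalty.

The *spectral $r$-support norm* $\|\cdot\|_{(r)}$ is dual to the norm $P\mapsto(\sum_{i\le r}s_i(P)^2)^{1/2}$ (Argyriou et al., 2012; McDonald et al., 2014). It equals the Frobenius norm on $\mathcal R_r$. Define the convex problem

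$$\mathcal J_r:=\inf_{u\in W^{1,2}}\int_I\Big(\lambda|u-f|^2+\|Du\|_{(r)}^2-2\langle Du,G\rangle+|G|^2\Big)\mu\,dx.$$

**Theorem 3.2.** *If $d\ge4$, then*

$$\mathcal J_d\le\inf_{g\in\mathcal B_d}\mathcal L(g)\le\mathcal J_{d-1}.\tag{3.2}$$

*If $d\in\{2,3\}$ and $d<\min\{n,m\}$, the upper bound fails for some data with $f$ linear, $G=0$ and $\mu=1$.*

Thus, from four neurons on, a convex problem describes the best loss up to one neuron. For $\lambda=0$, duality gives

$$\mathcal J_r=\int_I|G|^2\mu-\min_P\int_I\sum_{i\le r}s_i(P)^2\mu,\tag{3.3}$$

where $P\in L^2(\mu)$ ranges over fields with $\int\langle P-G,Du\rangle\mu=0$ for all $u\in W^{1,2}$. If $G$ is constant and $\mu=1$, every such $P$ has mean $G$. Jensen's inequality then gives $\mathcal J_r=\sum_{i>r}s_i(G)^2$, the Eckart–Young formula.

### 3.3 The exact energy of an autoencoder

**Theorem 3.3.** *For $m=n$,*

$$\lim_{\lambda\to\infty}\ \inf_{g\in\mathcal B_d}\int_I\big(\lambda|g(x)-x|^2+|Dg|^2\big)dx=\begin{cases}n&\text{if }d\ge n,\\[2pt]\dfrac{n(n-1)}{d-1}&\text{if }4\le d<n,\\[6pt]\infty&\text{if }d\le3\text{ and }d<n.\end{cases}$$

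This is the criterion of Alain & Bengio (2014), up to scaling, for the uniform distribution. Theorems 3.2 and 3.3 are proved in Appendix C.

### 3.4 Fractional norms

Below one derivative, rank is no longer an obstruction, and the threshold governs universal approximation in norm.

**Corollary 3.4.** *Let $0<\gamma<1$, $\gamma p>1$ and $\gamma p\ne2$. Then $\mathcal B_d$ is dense in $W^{\gamma,p}(I;\mathbb R^m)$ if and only if $d\ge\min\{n,m,2\lceil\gamma p\rceil-1\}$.*

The proof is in Appendix D.

## 4 PROOF SKETCHES

### 4.1 Sufficiency

We replace the target by affine maps of rank $d$ on cubes that nearly fill the domain. We collapse the gaps between these cubes onto a $d$-dimensional skeleton. The image is then a $d$-dimensional polyhedron. A second collapse reduces this polyhedron to disjoint $d$-cubes joined by a skeleton of dimension $k=\lfloor p\rfloor$. Both collapses are cheap because they act on little volume.

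The cubes can be placed side by side in $\mathbb R^d$. What remains is to encode the skeleton, and there are three cases.

- If $d\ge2k+1$, a generic encoder is injective.
- If $d=2k$ and $p=k\ge2$, there are isolated double points. Logarithmic cutoffs make the target vanish at them.
- If $d=2k-1$ and $p=k\ge3$, there are double segments, on which cutoffs are expensive. We instead make all sheets trace one rapidly oscillating path, each at its own speed. Each sheet spends almost all its time near its own target value. At wavelength $\eta$, the cost is $O(\eta^{k-2})$.

### 4.2 Necessity

Sobolev control on a complex of dimension below $p$ is uniform control. Van Kampen–Flores complexes therefore give the odd thresholds.

For $p=2$ and $d=3$, we use two linked projective planes in $\mathbb R^4$. Their linking is detected by torsion in first homology, and open subsets of $\mathbb R^3$ have no such torsion. An accurate reconstruction of the first plane must therefore meet every small translate of the second. This costs a fixed amount of energy at every scale.

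### 4.3 The optimal loss

By (3.1), it suffices to make gradients oscillate among matrices of nearly rank $d$. We repeatedly take the smallest nonzero singular value and either increase it slightly or set it to zero, preserving its mean. In the limit, this process is priority sampling of the singular values. A theorem of Szegedy (2006) bounds its second moment by the squared support norm of order $d-1$.

## 5 CONCLUSION

We determined when Jacobian rank characterizes $W^{1,p}$ approximation through a bottleneck, and when bounded Sobolev energy is compatible with universality. Both thresholds equal $\min\{n,m,b(p)\}$. The results concern the narrowest layer and do not settle the remaining cases of the widest-layer problem. They give no bounds on the other layers or on training. It also remains open to locate the optimal loss within (3.2) for general data.

## REPRODUCIBILITY STATEMENT

The results are theoretical. Section 2 gives the standing assumptions, and the appendices give the proofs and state the external results that they use.

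## REFERENCES

G. Alain and Y. Bengio. What regularized auto-encoders learn from the data-generating distribution. *JMLR*, 2014.

Anonymous. Minimum width for universal approximation in $W^{1,p}$ spaces. Submitted to ICLR 2027, 2026.

A. Argyriou, R. Foygel, and N. Srebro. Sparse prediction with the $k$-support norm. *NeurIPS*, 2012.

R. Arora, A. Basu, P. Mianjy, and A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.

F. Bethuel. The approximation problem for Sobolev maps between two manifolds. *Acta Math.*, 1991.

H. Brezis and P. Mironescu. Gagliardo–Nirenberg inequalities and non-inequalities: the full story. *Ann. Inst. H. Poincaré C*, 2018.

Y. Cai. Achieve the minimum width of neural networks for universal approximation. *ICLR*, 2023.

D. Campbell, S. Hencl, and V. Tengvall. Approximation of $W^{1,p}$ Sobolev homeomorphism by diffeomorphisms and the signs of the Jacobian. *Adv. Math.*, 2018.

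W. Czarnecki, S. Osindero, M. Jaderberg, G. Swirszcz, and R. Pascanu. Sobolev training for neural networks. *NeurIPS*, 2017.

R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 1989.

N. Duffield, C. Lund, and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *J. ACM*, 2007.

D. Faraco, C. Mora-Corral, and M. Oliva. Sobolev homeomorphisms with gradients of low rank via laminates. *Adv. Calc. Var.*, 2018.

H. Federer and W. Fleming. Normal and integral currents. *Ann. of Math.*, 1960.

P. Goldstein and P. Hajłasz. $C^1$ mappings in $\mathbb R^5$ with derivative of rank at most 3 cannot be uniformly approximated by $C^2$ mappings with derivative of rank at most 3. arXiv:1804.08289, 2018.

S. Hencl and J. Malý. Jacobians of Sobolev homeomorphisms. *Calc. Var. PDE*, 2010.

G. Hwang. Optimal minimum width for the universal approximation of continuously differentiable functions by deep narrow MLPs. *NeurIPS*, 2025.

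A. Jacot. Implicit bias of large depth networks: a notion of rank for nonlinear functions. *ICLR*, 2023.

N. Kim, C. Min, and S. Park. Minimum width for universal approximation using ReLU networks on compact domain. *ICLR*, 2024.

M. Kvalheim and E. Sontag. Why should autoencoders work? *TMLR*, 2024.

J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

A. McDonald, M. Pontil, and D. Stamos. Spectral $k$-support norm regularization. *NeurIPS*, 2014.

S. Müller and V. Šverák. Convex integration for Lipschitz mappings and counterexamples to regularity. *Ann. of Math.*, 2003.

S. Park, C. Yun, J. Lee, and J. Shin. Minimum width for universal approximation. *ICLR*, 2021.

A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 1999.

M. Szegedy. The DLT priority sampling is essentially optimal. *STOC*, 2006.

## A PROOF OF SUFFICIENCY IN THEOREM 3.1

### A.1 Standard reductions

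All complexes below are finite and lie in a Euclidean space. For a complex $L$, define $\mathcal F_d(L)$ as in Section 2.3, with $L$ in place of $I$. Put

$$\|u\|_{L,\ell}^p:=\sum_{\tau\text{ a cell of }L,\ \dim\tau\ge\ell}\|u\|_{W^{1,p}(\tau)}^p.$$

We use three elementary facts.

**(F1)** If $\varphi$ is $C^1$ with bounded derivative and $e_j\to e$ in $W^{1,p}$, then $\varphi\circ e_j\to\varphi\circ e$ in $W^{1,p}$. This follows from the chain rule and dominated convergence.

**(F2)** Every $\varphi\circ e\in\mathcal F_d(L)$ can be approximated in $W^{1,p}$, on all cells at once, using the same encoder and smooth Lipschitz decoders. Indeed, mollifying $\varphi$ gives compositions that converge uniformly with bounded gradients. They converge weakly in $W^{1,p}$ on each cell. By Mazur's lemma, convex combinations of the decoders give strong convergence.

**(F3)** A map on a finite union of convex polytopes is Lipschitz if it is Lipschitz on each polytope. This follows from the bound $\operatorname{dist}(x,P\cap Q)\le C\operatorname{dist}(x,Q)$ for $x\in P$, valid for intersecting polytopes $P,Q$. Such a map has a Lipschitz extension to the ambient space.

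*Proof of Proposition 2.1.* Splitting a network at its bottleneck shows that $\mathcal B_d\subset\mathcal F_d$. By (F2) and (F1), $\mathcal F_d^\infty$ is dense in $\mathcal F_d$. Its members have rank at most $d$, and this passes to limits through a.e. convergent subsequences of derivatives.

We finish by showing that each $\varphi\circ e\in\mathcal F_d^\infty$ is a $W^{1,\infty}$ limit of $\mathcal B_d$. Choose an open interval $T$ on which $\sigma$ is $C^1$ with nonzero derivative. After an affine change of latent coordinates, $e(I)\subset T^d$. Then $\varphi\circ e=(\varphi\circ\sigma^{-1})\circ\sigma\circ e$, and the middle map is a layer of $d$ neurons. It suffices to approximate the outer two maps in $W^{1,\infty}$ on compact sets.

For non-polynomial $\sigma\in C^1$, networks with one hidden layer are $C^1$-dense on compact sets (Pinkus, 1999, Theorem 4.1). For ReLU, use piecewise affine interpolation, since continuous piecewise affine maps with finitely many pieces are networks (Arora et al., 2018). Two leaky-ReLU neurons reproduce one ReLU neuron. □

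If $d\ge\min\{n,m\}$, then $\mathcal F_d$ contains every Lipschitz map, and statements 2, 3 and (3.1) are immediate. For the rest of this appendix, assume $b(p)\le d<\min\{n,m\}$ and put $k=\lfloor p\rfloor$. Then $k<d$, and one of the following holds:

$$\text{(a) }d\ge2k+1;\qquad\text{(b) }d=2k,\ p=k\ge2;\qquad\text{(c) }d=2k-1,\ p=k\ge3.$$

### A.2 Collapse onto a skeleton

**Lemma A.1.** *Let $X$ be a finite union of $N$-dimensional cubes from a grid of mesh $\delta$. Let $L$ be a subcomplex containing the $\ell$-skeleton, where $1\le\ell\le N$ and $p<\ell+1$. There is an a.e. defined map $\rho:X\to L$ that fixes $L$ and sends each cube into itself. For every Lipschitz $u$ on $L$ and every $N$-cube $Q$,*

$$\int_Q|D^i(u\circ\rho)|^p\le C(N,p)\sum_{\tau\subset Q\cap L,\ \dim\tau\ge\ell}\delta^{N-\dim\tau}\int_\tau|D^iu|^p\qquad(i=0,1).\tag{A.1}$$

*If $u$ is a $\|\cdot\|_{L,\ell}$-limit of $\mathcal F_d(L)$, then $u\circ\rho$ is a $\|\cdot\|_{X,N}$-limit of $\mathcal F_d(X)$.*

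*Proof.* Treat the cubes $\tau\not\subset L$ in order of increasing dimension. With the center of $\tau$ as origin, set $\rho(x)=\rho(\delta x/(2|x|_\infty))$. Since $\dim\tau>p$, polar integration shows that the homogeneous extension $\bar w$ of a Lipschitz map $w$ on $\partial\tau$ satisfies

$$\int_\tau|D^i\bar w|^p\le C\delta\int_{\partial\tau}|D^iw|^p\qquad(i=0,1).$$

Iteration gives (A.1).

The maps $\min\{1,|x|_\infty/\varepsilon\}\bar w$ are Lipschitz and equal $w$ on $\partial\tau$. They converge to $\bar w$ in $W^{1,p}(\tau)$ as $\varepsilon\to0$, again because $\dim\tau>p$. By induction on dimension, $e\circ\rho$ is a $\|\cdot\|_{X,\ell}$-limit of Lipschitz maps on $X$ whenever $e$ is Lipschitz on $L$. By (F1), the last assertion holds for $u=\varphi\circ e$ with $\varphi$ smooth. The general case follows from (F2) and (A.1) applied to differences. □

In particular, $\int_Q|D(u\circ\rho)|^p\le C\delta^N\operatorname{Lip}(u|_{Q\cap L})^p$.

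### A.3 Gluing along double segments

For $\Lambda\ge1$, define

$$\alpha(t):=\Lambda^{-1}\log\big(1+(\exp\Lambda-1)t\big),\qquad0\le t\le1.$$

This is an increasing bi-Lipschitz bijection of $[0,1]$. Both $\Lambda\alpha'(t)$ and $\alpha(t)/t$ are at most $\min\{\exp\Lambda,1/t\}$. On the unit ball of $\mathbb R^k$, this gives

$$\int\alpha'(|x|)^k\,dx\le C\Lambda^{1-k},\qquad\int\Big(\frac{\alpha(|x|)}{|x|}\Big)^kdx\le C\Lambda.\tag{A.2}$$

The function $(2\alpha(|x|)-1)_+$, extended by $1$, vanishes near the origin. For $k\ge2$, it converges to $1$ locally in $W^{1,k}$ as $\Lambda\to\infty$. We call its translates and rescalings *logarithmic cutoffs*.

**Lemma A.2** (Gluing). *Let $k\ge3$, and let $U$ be a bounded open neighborhood of $J=[0,1]\times\{0\}$ in $\mathbb R\times\mathbb R^{k-1}$. Let $v_1,\dots,v_M:U\to\mathbb R^m$ be Lipschitz and vanish near the endpoints of $J$. For every $\varepsilon>0$, there are Lipschitz maps $u_i$ and bi-Lipschitz homeomorphisms $\psi_i$ of $U$ such that:*

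1. *$u_i-v_i$ and $\psi_i-\mathrm{id}$ have compact support in $U$ and vanish on the part of $\mathbb R\times\{0\}$ outside $J$;*
2. *$\|u_i-v_i\|_{W^{1,k}(U)}<\varepsilon$;*
3. *$u_1\circ\psi_1^{-1}=\cdots=u_M\circ\psi_M^{-1}$ on $J$.*

*Proof.* Put $t_i=i/(M+1)$. Define $H(x,t)$ by piecewise affine interpolation in $t$ from

$$H(x,0)=H(x,1)=0,\qquad H(x,t_i)=v_i(x).$$

Then $|\partial_tH|\le C$ and $\operatorname{Lip}H(\cdot,t)\le C\min\{t,1-t\}$. Constants may depend on the $v_i$.

Let $\eta=1/(2N)$ for a large integer $N$. For $0\le\nu\le N$, let $B_\nu$ be the ball of radius $\eta$ about $c_\nu=(2\nu\eta,0)$. Let $\epsilon_\nu\in\{0,1\}$ be the parity of $\nu$. We may assume that the closed balls lie in $U$ and that all $v_i$ vanish on $\overline B_0\cup\overline B_N$.

For $x\in B_\nu$ with $r=|x-c_\nu|>0$, set

$$\hat x=c_\nu+\frac\eta r(x-c_\nu),\qquad a_i(x)=\epsilon_\nu+(t_i-\epsilon_\nu)\alpha(r/\eta),\qquad u_i(x)=H(\hat x,a_i(x)).$$

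Put $u_i(c_\nu)=0$, and $u_i=v_i$ outside the balls. The formulas agree on each boundary sphere. Inside a ball,

$$|Du_i|\le C\Big(\frac{\alpha'(r/\eta)}\eta+\frac\eta r\,\alpha(r/\eta)\Big).$$

The right side is bounded for fixed $\eta$ and $\Lambda$, so $u_i$ is Lipschitz. Summing (A.2) over the balls and taking $\Lambda=1/\eta$ gives

$$\|u_i-v_i\|_{W^{1,k}}^k\le C\eta^{-1}\big(\Lambda^{1-k}+\eta^k\Lambda+\eta^k\big)\le C\eta^{k-2}.$$

This proves statement 2 for large $N$.

On the open segment between $c_\nu$ and $c_{\nu+1}$, the point $\hat x$ is always the midpoint $y_\nu$. The function $a_i$ extends to a bi-Lipschitz bijection from the closed segment onto $[0,1]$, with endpoint values $\epsilon_\nu,\epsilon_{\nu+1}$. Let $T_\nu$ be the affine bijection with the same endpoint values. Define $\beta_i=T_\nu^{-1}\circ a_i$ on this segment, and let $\beta_i$ be the identity on the axis outside $J$. Then $\beta_i$ is increasing and bi-Lipschitz, and

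$$u_i\circ\beta_i^{-1}=H(y_\nu,T_\nu(\cdot))\quad\text{on }[c_\nu,c_{\nu+1}].$$

The right side does not depend on $i$.

Finally, take a Lipschitz function $\zeta:\mathbb R^{k-1}\to[0,1]$ with $\zeta(0)=1$ and small support. The maps

$$\psi_i(t,z)=\big(t+\zeta(z)(\beta_i(t)-t),\,z\big)$$

are bi-Lipschitz and give statements 1 and 3. □

### A.4 Encoding a polyhedron

**Lemma A.3.** *Let $Y\subset\mathbb R^m$ be a finite union of $d$-dimensional convex polytopes. Some sequence in $\mathcal F_d(Y)$ converges to the identity in $W^{1,p}$ on each of these polytopes.*

*Proof.* **Step 1: reduction to cubes and a skeleton.** Triangulate $Y$ compatibly with the polytopes. In barycentric coordinates, $x\mapsto x/|x|_\infty$ is a bi-Lipschitz homeomorphism from $Y$ onto a union $X$ of $d$-faces of a unit cube. It therefore suffices to approximate any Lipschitz $v:X\to\mathbb R^m$ in $\|\cdot\|_{X,d}$.

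Subdivide $X$ with a small mesh $\delta$. Let $B$ be the union of the concentric cubes $[\delta,1-\delta]^d$ in its original $d$-faces. Let $L$ be the union of $B$ and the $k$-skeleton. Apply Lemma A.1 with $\ell=k$. Since $v\circ\rho=v$ on $B$ and $X\setminus B$ has volume $O(\delta)$,

$$\|v\circ\rho-v\|_{X,d}^p=O(\delta).$$

It is thus enough to fix $\delta$ and approximate $v$ by $\mathcal F_d(L)$ in $\|\cdot\|_{L,k}$.

**Step 2: a generic encoder.** Let $B'\supset B$ be the union of the concentric cubes $[\delta/2,1-\delta/2]^d$. Let $e$ map them isometrically onto disjoint cubes in $\mathbb R^d$. The complement $O$ of the interiors of these images is $(d-2)$-connected and has distance $\delta/2$ from $e(B)$. Since $k\le d-1$, the restriction of $e$ to $L_0:=L\cap B'$ extends continuously to $L$, with $e(L\setminus L_0)\subset O$.

Choose a fine triangulation of $L$ that refines its cells and in which $L_0$ is a full subcomplex. Replace $e$ by its affine interpolant. Then perturb its values generically at the *free* vertices, meaning those outside $L_0$. We keep the total change below $\delta/4$. The new map is unchanged and injective on $L_0$. Hence every value with two preimages has distance at least $\delta/4$ from $e(B)$.

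Consider distinct points $x,y$ in the interiors of simplices $\tau,\tau'$. If their barycentric coordinates agree at all free vertices, fullness gives

$$e(x)-e(y)=t\,(e(x_0)-e(y_0))\ne0$$

for some $t>0$ and distinct $x_0,y_0\in L_0$. Otherwise, $e(x)-e(y)$ is a submersive function of the free values. By Sard's theorem, the solutions of $e(x)=e(y)$ generically form a set of dimension $\dim\tau+\dim\tau'-d$, or an empty set.

Double points avoid $B$, so only simplices of dimension at most $k$ occur. The dimension count has three consequences:

- The map $e$ is injective on each simplex $\tau$. Otherwise $\tau\times\tau$ would contain a solution set of dimension greater than $\dim\tau$.
- Only finitely many double pairs involve a simplex of dimension less than $k$, since $d\ge2k-1$.
- The closure $\Gamma$ of the set of multiple values is a compact polyhedron of dimension at most $2k-d$, disjoint from $e(B)$.

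Any Lipschitz map on $L$ that is constant on the fibers of $e$ equals $\varphi\circ e$ for a Lipschitz $\varphi$. Indeed, the induced map on $e(L)$ is Lipschitz on each $e(\tau)$, and (F3) applies. In case (a), $\Gamma$ is empty and the proof is complete.

**Step 3: double points and double segments.** Now $p=k\ge2$. Triangulate $e(L)$ so that $\Gamma$ and all $e(\tau)$ are subcomplexes. Let $\Gamma_0$ be the vertex set of $\Gamma$. The set $e^{-1}(\Gamma_0)$ is finite and disjoint from $B$. Near it, the norm $\|\cdot\|_{L,k}$ involves only $k$-cells. After multiplying $v$ by logarithmic cutoffs, we may assume that $v$ vanishes near $e^{-1}(\Gamma_0)$. This settles case (b), where $\Gamma=\Gamma_0$.

In case (c), let $S$ be an open edge of $\Gamma$. By Step 2, $e^{-1}(S)$ is a finite disjoint union of open segments. Each lies in the interior of a $k$-simplex and maps affinely onto $S$. Choose a compact segment $J_S\subset S$ so large that $v$ vanishes near $e^{-1}(\overline{S\setminus J_S})$.

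On each of these simplices, choose affine coordinates that identify the preimage of $J_S$ with $J$. We require $e|_J$ to be the same parametrization in all of them. Take neighborhoods of these segments inside the open simplices. Choose them so thin that they are pairwise disjoint, over all edges $S$, and meet $e^{-1}(\Gamma)$ only along their axes.

Apply Lemma A.2 for each $S$ to the restrictions of $v$. Extending by $v$ and by the identity gives a Lipschitz map $u$ on $L$, arbitrarily close to $v$, and a bi-Lipschitz homeomorphism $\psi$ of $L$. The map $u\circ\psi^{-1}$ is constant on fibers over each $J_S$ and vanishes over the rest of $\Gamma$. Hence $u\circ\psi^{-1}=\varphi\circ e$ with $\varphi$ Lipschitz, and

$$u=\varphi\circ(e\circ\psi)\in\mathcal F_d(L).\qquad\square$$

### A.5 Completing the construction

Give $I$ a grid of mesh $\delta$. Use its standard triangulation, which has no additional vertices.

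**Lemma A.4.** *Let $L$ be a cubical subcomplex containing the $d$-skeleton, and let $\rho$ be given by Lemma A.1 with $\ell=d$. Suppose that $F:L\to\mathbb R^m$ is affine on simplices and has rank exactly $d$ on every simplex of dimension at least $d$. Then $F\circ\rho$ lies in the $W^{1,p}$ closure of $\mathcal F_d$.*

*Proof.* The set $Y=F(L)$ is the union of the $d$-polytopes $F(\tau)$ with $\dim\tau\ge d$. For each such simplex and each Lipschitz $w$ on $Y$, Fubini's theorem gives

$$\|w\circ F\|_{W^{1,p}(\tau)}\le C\|w\|_{W^{1,p}(F(\tau))}.$$

If $h_j\to\mathrm{id}$ is the sequence from Lemma A.3, then $h_j\circ F\in\mathcal F_d(L)$ converges to $F$ in $\|\cdot\|_{L,d}$. Lemma A.1 finishes the proof. □

*Proof of statement 3.* Let $f$ be smooth, and let $L$ be the $d$-skeleton. A small generic perturbation $F$ of the affine interpolant of $f$ satisfies Lemma A.4. By (A.1), we obtain maps $f_\delta=F\circ\rho$ in the closure of $\mathcal F_d$ with

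$$\|f_\delta-f\|_{L^\infty}\to0,\qquad\limsup_{\delta\to0}\|Df_\delta\|_{L^p}\le C(n,p)\|Df\|_{L^p}.\tag{A.3}$$

Smooth density, Proposition 2.1 and a diagonal argument give statement 3. □

*Proof of (3.1) and statement 2.* Both sides of (3.1) are continuous in $f$, so assume that $f$ is smooth. Divide $I$ into cubes $Q_i$ of side $h$ and centers $x_i$, and put $\delta=\theta h$. Let $B_i\subset Q_i$ be the concentric cube of side $h-2\delta$. Let $L$ consist of the $B_i$ and the $d$-skeleton of the $\delta$-grid.

Choose $A_i\in\mathcal R_d$ nearest to $Df(x_i)$, and put $r_i=|A_i-Df(x_i)|$. Define $F(x)=f(x_i)+A_i(x-x_i)$ at grid vertices in $B_i$, and $F=f$ at all other vertices. Interpolate affinely.

Let $\omega$ be the largest oscillation of $Df$ on a cube $Q_i$. At the grid vertices in $Q_i$, the map $F$ differs from the first Taylor polynomial of $f$ at $x_i$ by at most $C(r_i+\omega)h$. Therefore

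$$\operatorname{Lip}(F|_{Q_i})\le|Df(x_i)|+C(r_i+\omega)/\theta.\tag{A.4}$$

We claim that $F\circ\rho$ lies in the closure of $\mathcal F_d$. Write $A_i=U_iV_i$ with inner dimension $d$. Vary $U_i$, $V_i$, the constant terms on the $B_i$, and the remaining vertex values. The rank on each simplex of $L$ stays at most $d$. On a fixed simplex of dimension at least $d$, some $d\times d$ minor is a nonzero polynomial in these parameters, because they include every global affine map of rank $d$. Thus arbitrarily small perturbations satisfy Lemma A.4, and (A.1) proves the claim.

On $B_i$, we have $|D(F\circ\rho)-Df|\le r_i+\omega$. The set $Q_i\setminus B_i$ has volume at most $2n\theta h^n$. By (A.1) and (A.4),

$$\int_I|D(F\circ\rho)-Df|^p\le C\sum_ih^n\Big(\theta|Df(x_i)|^p+\theta^{1-p}(r_i+\omega)^p\Big).$$

As $h\to0$, we have $\omega\to0$ and $F\circ\rho\to f$ in $L^\infty$. Passing to the limit in the Riemann sums proves (3.1).

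If $Df\in\mathcal R_d$ a.e., let $\theta\to0$ in (3.1). Together with Proposition 2.1, this proves statement 2. □

## B PROOF OF NECESSITY IN THEOREM 3.1

Assume $d<\min\{n,m,b(p)\}$. Put $N=d+1$ and $\kappa=\lfloor N/2\rfloor$. Unless $(d,p)=(3,2)$, the definition of $b$ gives $\kappa=1$ or $\kappa<p$. We call this the *regular case*.

### B.1 The van Kampen–Flores obstruction

The following classical argument is included for completeness; see Matoušek (2003).

**Lemma B.1.** *There are a pure $\kappa$-dimensional polyhedron $K\subset\mathbb R^N$ and $a>0$ such that $\sup_K|\varphi\circ e-\mathrm{id}|\ge2a$ for all continuous $e:K\to\mathbb R^d$ and $\varphi:\mathbb R^d\to\mathbb R^N$. For even $N$, the set $K$ is a cone with apex $0$.*

*Proof.* Let $i=\lceil N/2\rceil$. The join of $i$ three-point sets has dimension $i-1$ and embeds in $\mathbb R^{2i-1}$ by general position. For odd $N$, let $K$ be this join. For even $N$, place it in a hyperplane missing $0$ and take its cone from $0$.

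The deleted join of $K$ consists of formal combinations $tx\oplus(1-t)y$ with $x,y$ in disjoint faces. It is the join of $i$ hexagons and, for even $N$, one copy of $S^0$. Hence it is $S^N$, and exchanging the two terms is the antipodal map. By the Borsuk–Ulam theorem, the odd map

$$tx\oplus(1-t)y\longmapsto\big(2t-1,\ te(x)-(1-t)e(y)\big)\in\mathbb R^N$$

has a zero. Thus $e(x)=e(y)$ for points in disjoint faces. Take $4a$ to be the least distance between disjoint faces. □

### B.2 The torsion obstruction

For $(d,p)=(3,2)$, we use a different set $K$. View $S^4$ as the unit sphere of traceless symmetric $3\times3$ matrices, with eigenvalues $\lambda_1\ge\lambda_2\ge\lambda_3$. Put

$$K=\{\lambda_1=\lambda_2\},\qquad Z=\{\lambda_2=\lambda_3\}.$$

These are disjoint smooth projective planes. The eigenline of $\lambda_3$ defines a map $S^4\setminus Z\to\mathbb{RP}^2$ that restricts to a diffeomorphism on $K$. Project stereographically from a point outside $K\cup Z$. Every projective line of $K$ then represents a nonzero class in $H_1(\mathbb R^4\setminus Z;\mathbb Z)$. Fix $0<a<\operatorname{dist}(K,Z)/2$.

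**Lemma B.2.** *There is $c>0$ with the following property. Let $h=\varphi\circ e$, where $e:K\to\mathbb R^3$ and $\varphi:\mathbb R^3\to\mathbb R^4$ are Lipschitz. If $|h-\mathrm{id}|<a$ on some projective line $\ell$, then*

$$\int_{\{x\in K:\ \operatorname{dist}(h(x),Z)<a\}}|Dh|^2\ge c.$$

*Proof.* Suppose that $h(K)$ misses $Z+z$ for some $|z|<a$. Then $e(K)$ lies in the open set $W=\varphi^{-1}(\mathbb R^4\setminus(Z+z))\subset\mathbb R^3$. Alexander duality identifies $H_1(W;\mathbb Z)$ with the first Čech cohomology of $S^3\setminus W$, which is torsion-free. Since $2[\ell]=0$ in $H_1(K;\mathbb Z)$, we get $e_*[\ell]=0$.

It follows that $h|_\ell-z$ is null-homologous in $\mathbb R^4\setminus Z$. However, its straight-line homotopy to $\ell$ stays within $2a$ of $K$ and avoids $Z$. This is a contradiction.

Let $E$ be the domain of integration in the statement. We have shown that the image of

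$$E\times Z\to\mathbb R^4,\qquad(x,y)\mapsto h(x)-y,$$

contains the ball of radius $a$. The Jacobian of this map is at most $|Dh(x)|^2$. The area formula gives the claim. □

### B.3 Energy at one scale

Let $K,a$ come from Lemma B.1 in the regular case and from Section B.2 otherwise.

**Lemma B.3.** *There are $a'>a$ and $c>0$ with the following property. Let $h_j:K\to\mathbb R^N$ have Lipschitz factorizations through $\mathbb R^d$ and be bounded in $W^{1,p}(K)$. Suppose that $h_j\to h$ in $L^p(K)$, where $h$ is Lipschitz and $|h-\mathrm{id}|\le a/2$. Then*

$$\liminf_j\int_{\{a\le|h_j-\mathrm{id}|\le a'\}}\big(1+|Dh_j|^p\big)\ge c.$$

*Proof.* In the regular case, take $a'=2a$ and put $w_j=\min\{(|h_j-\mathrm{id}|-a)_+,a\}$. Then $w_j\to0$ in $L^p$, while $\sup w_j=a$ by Lemma B.1. Since $\kappa=1$ or $\kappa<p$, each $\kappa$-simplex satisfies

$$\|w_j\|_{L^\infty}\le C\big(\|w_j\|_{L^p}+\|Dw_j\|_{L^p}\big).$$

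Thus $\liminf\|Dw_j\|_{L^p(K)}\ge a/C$. The derivative $Dw_j$ vanishes a.e. outside the stated set and is at most $C(1+|Dh_j|)$ there.

For $(d,p)=(3,2)$, average over the projective lines of $K$. This gives lines $\ell_j$ on which $h_j-h$ is bounded in $W^{1,2}$ and tends to zero in $L^2$. The one-dimensional inequality $\|w\|_{L^\infty}^2\le C\|w\|_{L^2}\|w\|_{W^{1,2}}$ shows that $|h_j-\mathrm{id}|<a$ on $\ell_j$ for large $j$. Apply Lemma B.2, and take $a'=a+\operatorname{diam}(K\cup Z)$. □

Identify $\mathbb R^N$ with the first coordinate subspace of $\mathbb R^n$. Write $\Pi$ for the projection onto the first $N$ coordinates, in both the source and the target.

**Lemma B.4.** *Let $V$ be an open cube and $r>0$, with $V+rK\subset I$. Let $f$ be Lipschitz, with $|\Pi f(x)-\Pi x|\le ra/2$ on $V+rK$. Suppose that $g_j\in\mathcal F_d^\infty$ is bounded in $W^{1,p}$ and converges to $f$ in $L^p$. Put*

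$$E_j(r)=\{x\in V+rK:\ ra\le|\Pi g_j(x)-\Pi x|\le ra'\}.$$

*Then $\liminf_j\int_{E_j(r)}(1+|Dg_j|^p)\ge c\,|V|/\mathcal H^\kappa(K)$.*

*Proof.* Pass to a subsequence realizing the lower limit. For $v\in V$ and $x\in K$, set

$$h_{j,v}(x)=\big(\Pi g_j(v+rx)-\Pi v\big)/r.$$

Then $|Dh_{j,v}(x)|\le|Dg_j(v+rx)|$. For every measurable $\Phi\ge0$, Fubini's theorem gives

$$\int_V\int_K\Phi(v+rx)\,d\mathcal H^\kappa(x)\,dv\le\mathcal H^\kappa(K)\int_{V+rK}\Phi.\tag{B.1}$$

Along a further subsequence, for a.e. $v$, the maps $h_{j,v}$ therefore converge in $L^p(K)$ to a Lipschitz map within $a/2$ of the identity.

Let $S_j(v)$ be the integral in Lemma B.3 for $h_{j,v}$, and put $T_j(v)=\int_K|Dh_{j,v}|^p$. For every $\varepsilon>0$ and a.e. $v$,

$$\liminf_j\big(S_j(v)+\varepsilon T_j(v)\big)\ge c.$$

Indeed, if the left side is finite, Lemma B.3 applies to a subsequence realizing it. By (B.1), $\int_VT_j$ is bounded. Apply Fatou's lemma, let $\varepsilon\to0$, and use (B.1) to bound $\int_VS_j$. □

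### B.4 Completing the obstruction

By Proposition 2.1, it suffices to consider sequences in $\mathcal F_d^\infty$.

*Statement 3 fails.* Take $f(x)=(\Pi x,0)$ and $V=(1/4,3/4)^n$. Suppose that $g_j\to f$ in $L^p$ with bounded $W^{1,p}$ norms. Lemma B.4 applies at every sufficiently small scale, with the same lower bound. For the scales $r_i=r_0(a/(2a'))^i$, the sets $E_j(r_i)$ are pairwise disjoint. Summing over arbitrarily many scales contradicts the bound on $\int_I(1+|Dg_j|^p)$.

*Statement 2 fails.* Let $\pi$ be a Lipschitz retraction from a neighborhood of $K$ onto $K$. Let $\chi$ be a Lipschitz function with values in $[0,1]$, compactly supported in that neighborhood and equal to one near $K$. Extend $R=\chi\pi$ by zero to $\mathbb R^N$.

The map $R$ fixes $K$, and its image lies in the cone over $K$ from $0$. For $d\ge2$, this cone has dimension at most $\kappa+1<N$. For $d=1$, it equals $K$. The image is therefore null, and the area formula gives $\operatorname{rank}DR\le d$ a.e.

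Let $x_0$ be the center of $I$. For a small $r>0$, set

$$f(x)=\Big(\Pi x_0+rR\big((\Pi x-\Pi x_0)/r\big),\ 0\Big).$$

This map has Jacobian rank at most $d$. It satisfies the hypothesis of Lemma B.4 when $V$ is a sufficiently small cube about $x_0$. If $g_j\to f$ in $W^{1,p}$, the sets $E_j(r)\subset\{|g_j-f|\ge ra/2\}$ have measure tending to zero. The functions $1+|Dg_j|^p$ are uniformly integrable, so their integrals over these sets tend to zero. This contradicts Lemma B.4 and completes the proof of Theorem 3.1. □

## C PROOFS OF THEOREMS 3.2 AND 3.3

### C.1 Priority sampling as a laminate

Let $d\ge2$, and let $A$ have more than $d$ positive singular values, collected in a vector $s$. Take independent uniform variables $\xi_i\in(0,1)$ and define priorities $q_i=s_i/\xi_i$. Let $q_*$ be the $(d+1)$st largest priority. The *priority sample* of Duffield et al. (2007) is

$$\hat s_i=\max\{s_i,q_*\}\,\mathbf 1_{\{q_i>q_*\}}.$$

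Put $\mathcal P_d(A)=\mathbb E|\hat s|^2$. This is finite because $\Pr(q_*>t)=O(t^{-d-1})$. For $A\in\mathcal R_d$, put $\mathcal P_d(A)=|A|^2$.

A *finite laminate* is a probability measure on matrices obtained from a point mass by finitely many splittings. Each splitting replaces an atom by two atoms that have the same total mass and mean, and whose difference has rank one.

We use two published results.

- **Near-optimality of priority sampling** (Szegedy, 2006). Priority sampling with $d$ items has total variance no larger than any unbiased scheme with $d-1$ items. That is, $\mathbb E|\hat s|^2\le\mathbb E|X|^2$ whenever $\mathbb EX=s$ and $X$ has $d-1$ nonzero entries.
- **Realization of laminates** (Müller & Šverák, 2003, Lemma 3.2). Let $\sum_i\omega_i\delta_{A_i}$ be a finite laminate with mean $A$ and distinct atoms, and let $\Omega$ be a bounded open set. For every small $\varepsilon>0$, there is a Lipschitz map $u$, equal to $Ax$ on $\partial\Omega$ and uniformly within $\varepsilon$ of $Ax$, such that $|\{|Du-A_i|<\varepsilon\}|=\omega_i|\Omega|$ for each $i$.

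**Lemma C.1.** *For every $A$, we have $\mathcal P_d(A)\le\|A\|_{(d-1)}^2$.*

*Proof.* Support norms dominate the Frobenius norm, so assume $\operatorname{rank}A>d$. Choose $t>0$ such that the numbers $\omega_i=\min\{1,s_i/t\}$ sum to $d-1$. The vector $\omega$ is a convex combination of indicators of sets of size $d-1$. Choose a random set accordingly. Put $X_i=s_i/\omega_i$ on this set and $X_i=0$ elsewhere. Szegedy's theorem gives

$$\mathcal P_d(A)\le\mathbb E|X|^2=\sum_is_i\max\{s_i,t\}.$$

Let $P$ have the singular vectors of $A$, with each positive $s_i$ replaced by $\max\{s_i,t\}$. If $\ell=\#\{i:s_i\ge t\}$, the last sum equals

$$\langle A,P\rangle=\sum_{i\le\ell}s_i^2+(d-1-\ell)t^2=\sum_{i\le d-1}s_i(P)^2.$$

By the definition of the dual norm, this is at most $\|A\|_{(d-1)}^2$. □

**Lemma C.2.** *For every $A$ and $\varepsilon>0$, there is a finite laminate $\nu$ with mean $A$ such that*

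$$\int|B|^2d\nu(B)\le\mathcal P_d(A)+\varepsilon,\qquad\int\operatorname{dist}(B,\mathcal R_d)^2d\nu(B)\le\varepsilon.$$

*Proof.* Assume $\operatorname{rank}A>d$, and use the singular vectors of $A$ to identify vectors with diagonal matrices. Fix $0<\eta<1$ and start from $X=s$. While $X$ has more than $d$ nonzero entries, select its smallest nonzero entry $X_i$, breaking ties by index. Replace it by $(1+\eta)X_i$ if $q_i\ge(1+\eta)X_i$, and by zero otherwise.

For a nonzero entry, the history reveals about $q_i$ only that $q_i\ge X_i$. The conditional probability of an increase is therefore $1/(1+\eta)$. Each step preserves the mean and changes one diagonal entry. Hence the law after $T$ steps is a finite laminate with mean $A$.

When $X_i$ is selected, at least $d+1$ priorities are at least $X_i$, so $X_i\le q_*$. At all times, therefore,

$$X_i\le(1+\eta)\max\{s_i,q_*\}.\tag{C.1}$$

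The process thus stops almost surely, at a vector $X^\eta$ with $d$ nonzero entries. An entry can be set to zero only if $q_i<(1+\eta)q_*$. For almost every sample and all sufficiently small $\eta$, the survivors are consequently the $d$ entries of highest priority. By (C.1), $\limsup_{\eta\to0}|X^\eta|\le|\hat s|$.

The bound (C.1) is square-integrable. By dominated convergence, we may first choose $\eta$ small and then $T$ large to obtain both inequalities. □

**Lemma C.3.** *Let $d\ge4$, and let $u:I\to\mathbb R^m$ be continuous and piecewise affine. There are $g_j\in\mathcal B_d$ converging weakly to $u$ in $W^{1,2}$ with*

$$\limsup_j\int_I|Dg_j|^2\mu\le\int_I\mathcal P_d(Du)\mu.$$

*Proof.* Fix $\varepsilon\in(0,1)$. On each affine piece of $u$, choose a laminate from Lemma C.2. Subdivide the piece finely and realize the laminate on each part. As the mesh and the realization error tend to zero, the resulting maps converge uniformly to $u$ with bounded gradients. The squares of their gradient norms, and of their distances to $\mathcal R_d$, converge weak-$*$ in $L^\infty$ to the corresponding laminate averages.

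A diagonal choice with $\varepsilon\to0$ gives Lipschitz maps $u_j\to u$ uniformly, bounded in $W^{1,2}$, such that

$$\limsup_j\int|Du_j|^2\mu\le\int\mathcal P_d(Du)\mu,\qquad\int\operatorname{dist}(Du_j,\mathcal R_d)^2\to0.$$

Apply (3.1) to $u_j$, letting first $j\to\infty$ and then $\theta\to0$. This gives $g_j\in\mathcal B_d$ with $\|g_j-u_j\|_{W^{1,2}}\to0$. Since $\mu$ is bounded, the claim follows. □

### C.2 Proof of Theorem 3.2

For $g\in\mathcal B_d$, we have $\|Dg\|_{(d)}=|Dg|$ a.e. Thus $\mathcal L(g)\ge\mathcal J_d$.

For the upper bound, take a piecewise affine $u$ and the sequence from Lemma C.3. This sequence converges strongly in $L^2$, and the term of $\mathcal L$ that is linear in $Dg_j$ converges as well. By Lemma C.1, $\limsup_j\mathcal L(g_j)$ is at most the functional defining $\mathcal J_{d-1}$, evaluated at $u$. That functional is continuous on $W^{1,2}$, where piecewise affine maps are dense. This proves (3.2).

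Now let $d\in\{2,3\}$ and $d<\min\{n,m\}$. Take $f(x)=(\Pi x,0)$, $G=0$ and $\mu=1$. Testing with $u=f$ bounds $\mathcal J_{d-1}$ independently of $\lambda$. If the upper bound held for every $\lambda$, near-minimizers would converge to $f$ in $L^2$ with bounded energy as $\lambda\to\infty$. Section B.4 excludes this. □

To verify (3.3), take $\lambda=0$ and optimize over scalar multiples of $u$. Then $\int|G|^2\mu-\mathcal J_r$ is the squared norm of the functional $Du\mapsto\int\langle Du,G\rangle\mu$ on the gradients in $L^2(\mu;\|\cdot\|_{(r)})$. By the Hahn–Banach theorem, this is the least squared norm of an extension to the whole space. That least value is the minimum in (3.3).

### C.3 Proof of Theorem 3.3

The limit exists by monotonicity in $\lambda$. It equals the infimum of $\liminf_j\int|Dg_j|^2$ over sequences $g_j\in\mathcal B_d$ converging to the identity in $L^2$. Indeed, each such sequence gives an upper bound for every $\lambda$. Conversely, if the limit is finite, near-minimizers form such a sequence.

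For $d\ge n$, the value $n$ follows from density and weak lower semicontinuity. For $d\le3$ and $d<n$, project the outputs onto the first $d+1$ coordinates and apply Section B.4.

Suppose that $4\le d<n$. For the identity matrix, $1/q_*$ has the $\mathrm{Beta}(d+1,n-d)$ distribution. Hence

$$\mathcal P_d(\mathrm{Id})=d\,\mathbb Eq_*^2=d\cdot\frac{n(n-1)}{d(d-1)}=\frac{n(n-1)}{d-1}.$$

Lemma C.3 gives the upper bound.

For the lower bound, let $M(A)$ be the sum of the principal $2\times2$ minors of $A$. A matrix in $\mathcal R_d$ has at most $d$ nonzero complex eigenvalues $z_i$. Schur's inequality gives

$$|M(A)|=\Big|\sum_{i<i'}z_iz_{i'}\Big|\le\frac{d-1}2\sum_i|z_i|^2\le\frac{d-1}2|A|^2.$$

Let $g_j\to\mathrm{id}$ in $L^2$ with bounded energy. Then the convergence is weak in $W^{1,2}$. The $2\times2$ minors of $Dg_j$ converge in distributions, by their divergence structure. For smooth $0\le\chi\le1$ compactly supported in the interior of $I$,

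$$\liminf_j\int|Dg_j|^2\ge\frac2{d-1}\lim_j\int\chi\,M(Dg_j)=\frac{n(n-1)}{d-1}\int\chi.$$

Letting $\int\chi\to1$ completes the proof. □

## D PROOF OF COROLLARY 3.4

Put $q=\gamma p$, so that $b(q)=2\lceil q\rceil-1$. Maps in $\mathcal F_d^\infty$ are $W^{1,\infty}$ limits of networks by Section A.1. This settles the case $d\ge\min\{n,m\}$, so assume $d<\min\{n,m\}$.

Suppose that $d\ge b(q)$. Since $q>1$, the Gagliardo–Nirenberg inequality (Brezis & Mironescu, 2018) gives

$$\|w\|_{W^{\gamma,p}}\le C\|w\|_{W^{1,q}}^\gamma\|w\|_{L^\infty}^{1-\gamma}.\tag{D.1}$$

For smooth $f$, take the maps $f_\delta$ from (A.3) with exponent $q$. By (D.1), $f_\delta\to f$ in $W^{\gamma,p}$.

For fixed $\delta$, choose $g_j\in\mathcal F_d^\infty$ converging to $f_\delta$ in $W^{1,q}$. Compose their decoders with a smooth compactly supported map that is the identity on a ball containing the range of $f_\delta$. The new maps are uniformly bounded, and they still converge in $W^{1,q}$ by (F1). By (D.1), they converge in $W^{\gamma,p}$. Since smooth maps are dense, so is $\mathcal B_d$.

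Suppose instead that $d<b(q)$. The polyhedron $K$ of Lemma B.1 has dimension $\kappa=\lfloor(d+1)/2\rfloor<\gamma p$. Assume that networks $g_j$ converge to $f(x)=(\Pi x,0)$ in $W^{\gamma,p}$, and fix a small $r>0$. By the Fubini property of fractional Sobolev spaces, a subsequence converges in $W^{\gamma,p}$ on every $\kappa$-simplex of $v+rK$, for a.e. $v\in(1/4,3/4)^n$. Since $\gamma p>\kappa$, it converges uniformly there. After projection and rescaling, this contradicts Lemma B.1. □
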